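\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\RH}{\mathbf{RH}_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Exact Robust Instability Radius\\ Beyond the Small-Gain Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust instability radius (RIR) of an unstable system is the infimum of the
$H_\infty$ norms of the stable perturbations that stabilize it. We determine the RIR of
every unstable second order system $(rs-1)/(s^2+ps+q)$ that has no imaginary pole and no
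pole/zero cancellation. On a parameter region left open by Hara, Iwasaki, and Hori, it is
the unique root of an explicit transcendental equation and lies strictly above the
small-gain bound. The formula follows from a theorem on strictly proper SISO systems of any
order $N$ without imaginary poles. For all but finitely many levels $\rho$ above the
small-gain bound, the theorem reduces the question whether the RIR is at most $\rho$ to a
search over functions with at most $N-1$ real parameters. We apply the formula to the
linearized FitzHugh-Nagumo model at input currents not covered by the earlier result.
\end{abstract}

\section{Introduction}

Many biological oscillations take place around an unstable equilibrium. A first test of
their robustness is therefore to ask how large the unmodeled dynamics must be to stabilize
the linearization. Hara, Iwasaki, and Hori \cite{HIH20} called this quantity the robust
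instability radius (RIR). Computing it amounts to strong stabilization \cite{YBL} with a
controller of least norm. This problem is nonconvex and comes with no bound on the
controller order.

For a single-input-single-output (SISO) system $g$, the small-gain bound
$1/\|g\|_{L_\infty}$ is a lower bound on the RIR \cite{Inoue}. So is $1/|g(0)|$ when the
number of unstable poles is odd \cite{HIH20}. The main theorem of \cite{HIH20} gives two
classes of second order systems for which one of these bounds is tight, and a class of
third order systems was added in \cite{HIH22}. The phase change rate theory of \cite{PCR}
gives nearly necessary and sufficient conditions for tightness of the small-gain bound when
$g$ has one or two unstable poles and a single peak frequency. It has been extended to
discrete time \cite{DT} and to networks \cite{Net}. These works use constant or first order
all-pass perturbations, and their exact values for SISO systems coincide with one of the
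two bounds. To our knowledge, no formula has been available when neither bound is tight,
even for $g(s)=1/(s-1)^2$.

This paper computes the RIR in that situation. Theorem~\ref{thm:second} gives its value for
the whole second order family of \cite{HIH20}, assuming only instability and the absence of
imaginary poles and cancellations. In the new case the extremal perturbation that we
construct is an irrational all-pass function involving $e^{T/s}$. We derive this result
from Theorem~\ref{thm:general}, which treats strictly proper systems of any order $N$
without imaginary poles. It replaces the search over perturbations of unbounded order by a
search with at most $N-1$ parameters besides the norm. It also gives a certificate of global
optimality when the unstable zeros are real and the gain exceeds the relevant level on a
single interval of positive frequencies.

Several of our tools have known origins. The change of variable is of chain-scattering type
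\cite{Kimura}. Logarithmic interpolation, and the irrational stable controllers that it
produces, go back to Ganesh and Pearson \cite{GP}. Certifying optimality by a winding number
is an idea from optimization over $H_\infty$ \cite{HM}, and the convexity of the logarithm
of a disk was used for robust instability in \cite{Net}. The recently solved Belgian
chocolate problem (see \cite{JWY} and its references) also concerns a second order plant,
but there the stable controller must be minimum phase instead of small.

\medskip\noindent{\bf Notation:}
ORHP stands for the open right half plane, and $K$ for its closure together with $\infty$.
The set of stable proper real rational functions is $\RH$, and $\|\cdot\|$ is the $H_\infty$
norm. We write $h^\sim(s):=h(-s)$. A holomorphic function is \emph{real} if it is real on
the positive axis. Principal branches are denoted by $\Arg$ and $\Log$.

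\section{Robust Instability Radius (RIR)}\label{sec:rir}

Throughout the paper $g=n/d$, where $n$ and $d$ are coprime real polynomials and $d$ is
monic of degree $N>\deg n$. We assume that $d$ has no zero on the imaginary axis and has
$\nu\ge1$ zeros in the ORHP. A perturbation $\delta\in\RH$ in positive feedback internally
stabilizes $g$ if and only if
\[
\chi:=d-\delta n
\]
has no zero with $\Re s\ge0$. The RIR is
\[
\rho_*:=\inf\{\|\delta\|:\ \delta\in\RH\text{ internally stabilizes }g\},
\]
with $\inf\emptyset=\infty$. Multiplying $g$ by a real constant $c\neq0$ divides $\rho_*$
by $|c|$.

\section{Preliminaries}

\subsection{Lower and Upper Bounds}

We use the following lower bounds from \cite[Propositions 1 and 2]{HIH20}:
\begin{equation}\label{lb}
\rho_*\ge\varrho_p:=1/\|g\|_{L_\infty},\qquad
\rho_*\ge1/|g(0)|\quad\text{if $\nu$ is odd}.
\end{equation}
Marginal stabilization with a single mode on the imaginary axis is known to give an upper
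bound \cite{HIH22}. We need a version that allows irrational perturbations and arbitrary
roots on the axis.

\begin{lemma}\label{lem:relax}
Let $\delta$ be a real bounded holomorphic function on the ORHP that extends
holomorphically to $\infty$ and to each imaginary zero of $n$. If $\chi=d-\delta n$ has no
zero in the ORHP, then $\rho_*\le\|\delta\|$.
\end{lemma}

\noindent{\it Proof:}
Put $w=(s+1)^N$, $A=d/w$, and $C=n/w$. For small $\eps>0$, the functions
$\delta_\eps(s)=\delta(s+\eps)$ and $U_\eps(s)=\chi(s+\eps)/w(s)$ are holomorphic near $K$,
and $U_\eps$ has no zero on $K$. Fix small disks around the zeros of $C$ in $K$, including
$\infty$. By coprimeness, $U_\eps$ is bounded away from zero on these disks, uniformly in
$\eps$. The function
\[
R_\eps:=A-\delta_\eps C-U_\eps
=\frac{d(s)-d(s+\eps)-\delta_\eps(s)\,[n(s)-n(s+\eps)]}{w(s)}
\]
is $O(\eps)$ uniformly on $K$ and on the disks.

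Let $P_\eps$ be the Hermite interpolation polynomial, in the variable $1/(s+1)$, that
matches $R_\eps/U_\eps$ at the zeros of $C$ in $K$ with their multiplicities. It is real,
and it is $O(\eps)$ by Cauchy's estimates. Hence $\eta_\eps:=(R_\eps-P_\eps U_\eps)/C$ is
holomorphic near $K$. It is $O(\eps)$ on $K$, by the maximum principle on the disks. For
small $\eps$,
\[
A-(\delta_\eps+\eta_\eps)C=U_\eps(1+P_\eps)
\]
has no zero on $K$. A sufficiently long Taylor polynomial of $\delta_\eps+\eta_\eps$ in
$(s-1)/(s+1)$ is therefore a stabilizing element of $\RH$ with norm at most
$\|\delta\|+O(\eps)$.\qed

\subsection{A Nyquist Count at a Fixed Level}

For a level $\rho>0$, define
\[
\Delta:=dd^\sim-\rho^2nn^\sim,\qquad
E:=\{\omega\in\IR:\ \rho|g(j\omega)|>1\}=\{\omega\in\IR:\ \Delta(j\omega)<0\}.
\]
We call $\rho$ \emph{regular} if $\varrho_p<\rho<\infty$ and the imaginary zeros of $\Delta$
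are simple. Only finitely many levels above $\varrho_p$ are not regular, because the
rational function $|g(j\omega)|^2$ has finitely many critical values.

Let $\rho$ be regular. Then $E$ consists of $k\ge1$ bounded open intervals with disjoint
closures. We call them \emph{bands} and their endpoints \emph{edges}. Since $\Delta$ is even
and has degree $2N$, there are $k$ positive edges, the origin is not an edge, and $\Delta$
has $N-k$ zeros in the ORHP.

We work with real rational functions of the form
\begin{equation}\label{Z}
Z(s)=\sum_i\frac{c_i}{s-jt_i},\qquad c_i>0,\quad t_i\in E\text{ distinct}.
\end{equation}
The sum may be empty, and reality means that the poles $\pm jt_i$ have equal residues. Thus
$Z$ is odd, purely imaginary on the axis, and satisfies $\Re Z\ge0$ in the ORHP. Let
\begin{equation}\label{class}
v=he^Z,\qquad h\in\RH,\quad |h(j\omega)|\ge1\ \ (\omega\in E),\quad
|h(j\omega)|\le1\ \ (\omega\notin E),
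\end{equation}
and put
\[
u:=\rho nv/d^\sim,\qquad D:=d^\sim-\rho nv=d^\sim(1-u).
\]
On each closed band, define the phase of $u$ by
$\theta(\omega):=\arg(nh/d^\sim)(j\omega)+\Im Z(j\omega)$, with a continuous branch for the
first term. Summing over the bands $(a,b)$, set
\[
\ell(v):=\sum\bigl(\theta(a)-\theta(b)\bigr),\qquad
I(v):=\sum\Bigl(\Bigl\lceil\frac{\theta(a)}{2\pi}\Bigr\rceil
-\Bigl\lfloor\frac{\theta(b)}{2\pi}\Bigr\rfloor\Bigr).
\]
Neither sum depends on the branches, and $\ell(v)\le2\pi I(v)$. We have $|u|=1$ at every
edge. An edge is \emph{tight} if $u=1$ there and \emph{loose} otherwise. The number of loose
edges, counting both signs of the frequency, is denoted by $\lambda(v)$.

\begin{lemma}\label{lem:count}
For regular $\rho$ and $v$ as in \eqref{class}, the function $D$ has exactly
$N-k+I(v)-\nu$ zeros in the ORHP. Away from the poles of $Z$, its only zeros on the
imaginary axis are simple zeros at the tight edges.
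\end{lemma}

\noindent{\it Proof:}
On the axis, $|u|>1$ over $E$ and $|u|<1$ outside $\bar E$. At an edge,
$\log|\rho g(j\omega)|$ has a nonzero derivative, and the derivative of $\log|h(j\omega)|$
cannot have the opposite sign. So $|u|$ crosses $1$ transversally, which proves the second
claim. Moreover,
\begin{equation}\label{nearpole}
|u|\ge\text{const}>1\quad\text{in a small right half-disk around each pole of $Z$},
\end{equation}
because $|e^Z|\ge1$ there.

Take the usual clockwise Nyquist contour, indented into the ORHP at the poles of $Z$ and at
the tight edges. Since $d^\sim$ has $N-\nu$ zeros in the ORHP, the number of zeros of $D$ is
$N-\nu$ plus the net number of downward crossings of the ray $(1,\infty)$ by $u$. As
$u(\infty)=0$, the part of the contour where $|u|>1$ consists of one arc for each band
$(a,b)$.

If both edges are loose, a continuous argument of $u$ runs from $\theta(a)$ to $\theta(b)$
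along this arc. The net number of crossings is then
$\lceil\theta(a)/2\pi\rceil-\lfloor\theta(b)/2\pi\rfloor-1$. If $b$ is tight, then
$\Log u=c(s-jb)+O(|s-jb|^2)$ with $\Im c>0$. The argument at the point of the indentation
where $|u|=1$ is therefore slightly above $\theta(b)$. Likewise, if $a$ is tight, the arc
starts with an argument slightly below $\theta(a)$. The same expression thus counts the
crossings in all cases, and summing over the bands gives $I(v)-k$.\qed

\section{Exact RIR Analysis}

\subsection{Idea: A Change of Variable}

Write $\delta=-\rho f$, so that $\chi=d+\rho nf$. The mutually inverse transformations
\begin{equation}\label{lft}
v=\frac{\rho n^\sim+d^\sim f}{d+\rho nf},\qquad
f=\frac{dv-\rho n^\sim}{d^\sim-\rho nv}
\end{equation}
satisfy
\begin{equation}\label{id}
D=\frac{\Delta}{\chi},\qquad dv-\rho n^\sim=\frac{f\Delta}{\chi},\qquad
|\chi|^2(1-|v|^2)=\Delta\,(1-|f|^2)\ \text{ on }j\IR .
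\end{equation}
Closed-loop stability makes $v$ holomorphic. The norm bound $\|f\|\le1$ turns into
$|v|\ge1$ on the bands and $|v|\le1$ elsewhere. Since $v$ has no upper bound on the bands,
its gain can concentrate at isolated frequencies of $E$. The factor $e^Z$ represents such a
concentration.

Let $\rho$ be regular, let $B\in\RH$ be all-pass with unit gain, and let $Z$ be as in
\eqref{Z}. We call $v=Be^Z$ \emph{admissible} at the level $\rho$ if
\begin{itemize}
\item[(A1)] $D/\Delta$ and $(dv-\rho n^\sim)/\Delta$ are holomorphic in the ORHP, and
\item[(A2)] $I(v)\le\nu$.
\end{itemize}
Its \emph{degree}, $\deg v:=\deg B+\deg Z$, is the number of its real parameters.

Condition (A1) is an interpolation condition. Indeed,
$dD+\rho n(dv-\rho n^\sim)=\Delta$. So (A1) says that at each ORHP zero $s_0$ of $\Delta$,
the function $v$ matches $\varphi$ to the multiplicity of that zero, where
\begin{equation}\label{phi}
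\varphi:=d^\sim/(\rho n)\ \text{ if }n(s_0)\ne0,\qquad
\varphi:=\rho n^\sim/d\ \text{ otherwise}.
\end{equation}
We refer to the Taylor coefficients involved as the \emph{jets}; they amount to $N-k$ real
numbers. Note that $v(s_0)\ne0$, since otherwise $d^\sim(s_0)=n^\sim(s_0)=0$.

\begin{prop}\label{prop:suff}
Let $v$ be admissible at a regular level $\rho$, and define $f$ by \eqref{lft}. Then $f$ is
holomorphic in the ORHP, $\|f\|=1$, and $\chi=d+\rho nf$ has no zero in the ORHP. Moreover,
$\rho_*\le\rho$.
\end{prop}

\noindent{\it Proof:}
By (A1), $D$ vanishes at the $N-k$ ORHP zeros of $\Delta$. By (A2) and
Lemma~\ref{lem:count}, it has no further zeros in the ORHP, counting multiplicities. Hence
$\chi=\Delta/D$ is holomorphic and zero-free there, and $f$ is holomorphic there.

On the axis, away from the poles of $Z$, we have $|v|=1$ and hence $f=v\bar D/D$. So $f$ is
holomorphic and unimodular at these points and at $\infty$. Near the poles of $Z$, the
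function $f=(d-\rho n^\sim/v)/(\rho n(1/u-1))$ is bounded by \eqref{nearpole}. Thus $f$ is
bounded and $\|f\|=1$. Since $n$ does not vanish on $jE$, Lemma~\ref{lem:relax} applies to
$\delta=-\rho f$.\qed

\subsection{Systems of Arbitrary Order}

The next result shows that admissible functions of low degree account for stable
perturbations of all orders.

\begin{theorem}\label{thm:general}
Let $g$ be a system of order $N$ as in Section~\ref{sec:rir}, and let $\rho$ be regular.
\begin{itemize}
\item[(i)] $\rho_*\le\rho$ holds if and only if there is an admissible function of degree
at most $N-1$.
\item[(ii)] If $\rho_*=\rho$, then every admissible function $v=Be^Z$ satisfies $Z\neq0$ and
\begin{equation}\label{cert}
\deg v+\lambda(v)\le N-1 .
\end{equation}
\item[(iii)] Suppose that $E\cap(0,\infty)$ is an interval and that all ORHP zeros of $g$,
if any, are real. If some admissible function satisfies \eqref{cert}, then $\rho_*=\rho$.
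\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:general}. By (i) and \eqref{lb}, $\rho_*$ is always the
infimum of the regular levels that have an admissible function of degree at most $N-1$,
whether or not $\rho_*$ itself is regular.

When all edges are tight, (A1) and the $k$ conditions at the positive edges form $N$ real
equations for $\rho$ and the parameters of $v$. Under the hypotheses of (iii), any
admissible solution of degree at most $N-1$ gives the exact RIR.

Part (ii) marks the limit of rational all-pass stabilization. If $\rho_*$ is regular, no
all-pass $\delta\in\RH$ of norm $\rho_*$, whatever its order, clears the ORHP of
characteristic roots. Otherwise \eqref{lft}, \eqref{id}, and Lemma~\ref{lem:count} would give
an admissible function with $Z=0$.

\subsection{Second Order Systems}

Consider the family studied in \cite{HIH20},
\begin{equation}\label{g2}
g(s)=\frac{rs-1}{s^2+ps+q},\qquad
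\kappa:=1+pr+qr^2,\qquad \mu:=r^2q^2+2q-p^2 .
\end{equation}
It meets the assumptions of Section~\ref{sec:rir} exactly when $\kappa\ne0$ (no
cancellation) and either $q<0$, or $q>0$ and $p<0$.

\begin{theorem}\label{thm:second}
Let $g$ be given by \eqref{g2}, with $\kappa\ne0$ and either $q<0$, or $q>0$ and $p<0$.
\begin{itemize}
\item[(i)] If $q<0$ and $p+rq\ge0$, then $\rho_*=|q|$.
\item[(ii)] If $q>0$ and $\mu\ge0$, then $\rho_*=\varrho_p$.
\item[(iii)] If $r>0$ and $\kappa<0$, then $\rho_*=\infty$.
\item[(iv)] In all remaining cases $\varrho_p=|q|<\rho_*<\infty$, and $\rho_*$ is the unique
solution $\rho\in(|q|,\infty)$ of
\begin{equation}\label{main}
\sigma\log\frac{\sigma^2+q+\rho+(r\rho-p)\sigma}{\sigma^2+q+\rho-(r\rho-p)\sigma}
=\omega\Bigl[\pi+\Arg(\omega^2-q-jp\omega)-\arctan(r\omega)\Bigr],
\end{equation}
where $\omega,\sigma>0$ are determined by
\begin{equation}\label{os}
\omega^2-\sigma^2=2q-p^2+r^2\rho^2,\qquad \omega^2\sigma^2=\rho^2-q^2 .
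\end{equation}
The common value $T$ of the two sides of \eqref{main} is positive, and
\[
\delta_*(s)=\rho_*\,\frac{(s^2+ps+q)\,e^{T/s}-\rho_*(1+rs)}{s^2-ps+q-\rho_*(1-rs)\,e^{T/s}}
\]
is an $H_\infty$ function of norm $\rho_*$ that leaves no characteristic root in the ORHP.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:second}. With strict inequalities, (i) and (ii) are
Theorem~1 of \cite{HIH20}, and (iii) is the failure of the parity interlacing property
\cite{YBL}. We include short proofs of these parts for completeness. The new case is (iv).
Applying the proof of Lemma~\ref{lem:relax} to $\delta_*$ produces rational stabilizing
perturbations whose norms tend to $\rho_*$.

\subsection{Numerical Examples}

Table~\ref{tab} lists rounded solutions of \eqref{main}. The first row, rescaled for the
gain factor $2.2$, is case (c) of \cite{HIH20}, the one example left unresolved there. For
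the second row, \eqref{main} reduces to
\[
\sqrt{\rho+1}\;\operatorname{artanh}\frac1{\sqrt{\rho+1}}
=\sqrt{\rho-1}\,\bigl(\pi-\arctan\sqrt{\rho-1}\bigr).
\]

\begin{table}[h]
\centering
\caption{RIR in case (iv) of Theorem~\ref{thm:second}}\label{tab}
\smallskip
\begin{tabular}{|c||c|c|c|}\hline
$g(s)$ & $\varrho_p=1/|g(0)|$ & $\rho_*$ & $T$\\ \hline
$2(s-1.1)/(s^2-s+0.2)$ & 0.091 & 0.225 & 2.22\\ \hline
$1/(s-1)^2$ & 1 & 1.199 & 2.43\\ \hline
$1/((s-2)(s+1))$ & 2 & 2.409 & 1.97\\ \hline
\end{tabular}
\end{table}

To illustrate Theorem~\ref{thm:general}(iii) at a higher order, take $g=1/(s-1)^3$ and
$v=e^{T/s}(a-s)/(a+s)$ with $T,a>0$. For $\rho>1$, put $\omega=(\rho^{2/3}-1)^{1/2}$ and
$s_0=(1+\rho^{2/3}e^{j\pi/3})^{1/2}$. Then $v$ is admissible with tight edges if
\[
\rho\,v(s_0)=-(1+s_0)^3,\qquad T/\omega+2\arctan(\omega/a)+3\arctan\omega=3\pi ,
\]
so any solution has $\rho=\rho_*$. Solving these three real equations numerically gives
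$T\approx6.00$, $a\approx1.85$, and $\rho\approx2.74$. Both bounds in \eqref{lb} equal $1$.

\section{Application to Neuronal Dynamics}

The FitzHugh-Nagumo model \cite{FH}, with the parameters and the perturbation used in
\cite{HIH20}, is
\[
\dot x=x-x^3/3+i-(1+\delta(s))y,\qquad 10\,\dot y=x+0.7-0.8\,y .
\]
Here $x$ is the membrane potential, $y$ is the recovery variable, and $i$ is a constant
current. The nominal equilibrium satisfies $i=\bar x^3/3+\bar x/4+0.875$. With
$\gamma=1-\bar x^2$, the linearization is one tenth of \eqref{g2}, where
\[
r=0,\qquad p=0.08-\gamma,\qquad q=0.1-0.08\gamma>0,\qquad \mu=0.44^2-\gamma^2 .
\]
It is unstable for $\gamma>0.08$, that is, for approximately $0.341<i<1.409$. The formula of
\cite{HIH20} requires $\mu>0$, which fails for approximately $0.548<i<1.202$. This is about
three fifths of the unstable range, and Theorem~\ref{thm:second} covers all of it.

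At $i=0.875$, for example, the small-gain bound is $0.2$, whereas \eqref{main} gives
$\rho_*\approx3.55$. By Lemma~\ref{lem:relax}, every $\delta\in\RH$ with $\delta(0)=0$ and
$\|\delta\|<\rho_*$ leaves the equilibrium with an eigenvalue in the ORHP. A perturbation
with $\delta(0)\neq0$ moves the equilibrium. The theorem must then be applied to the shifted
linearization, as is done in \cite{HIH20}.

\section{Conclusion}

We have determined the RIR of all unstable systems \eqref{g2} without imaginary poles or
cancellations. For strictly proper systems of order $N$ without imaginary poles, we have
reduced the computation to a search over the level and at most $N-1$ further parameters.
The explicit formula is limited to second order. The optimality certificate requires a
regular level, real unstable zeros, and a single interval of positive frequencies.
Extending the certificate beyond this case and treating multivariable perturbations are
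natural next steps.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\noindent{\bf Step 1: an admissible function exists if $\rho>\rho_*$.}
Choose a stabilizing $\delta=-\rho f$ with $\|f\|<1$, and let $h\in\RH$ be the image of $f$
under \eqref{lft}. By \eqref{id}, $|h|>1$ over $E$ and $|h|<1$ outside $\bar E$. Also
$|h(\infty)|=|f(\infty)|<1$. Again by \eqref{id}, $h$ satisfies (A1) and its function $D$ has
exactly $N-k$ zeros in the ORHP. Lemma~\ref{lem:count} gives $I(h)=\nu$. It therefore
suffices to find $Be^Z$ with the same jets as $h$ and the same values of $\theta$ at the
edges.

We use the Richter--Tchakaloff theorem \cite[Theorem 1.24]{Sch}: for a positive measure and
finitely many integrable real functions, some positive measure on the same set with finitely
many atoms gives the same integrals. Consider a function
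\begin{equation}\label{her}
W(s)=\frac2\pi\int_S\frac{s}{s^2+t^2}\,w(t)\,dt,
\end{equation}
where $S\subset(0,\infty)$ is open and contains no edge, and $w\ge0$ is bounded and is
$O(|t-\omega|)$ near each edge $\omega$. The jets of $W$ and its limits at the edges are
absolutely convergent integrals, by dominated convergence. Hence there is a finite sum
$\hat W=\sum_i w_is/(s^2+t_i^2)$, with $w_i>0$ and $t_i\in S$, that has the same jets and
the same values at the edges.

Let $Y$ be given by \eqref{her} with $S=E\cap(0,\infty)$ and $w(t)=\log|h(jt)|$. Extended by
zero, this density is Lipschitz with compact support. So $Y$ is continuous on $K$, and
$\Re Y=\max(\log|h|,0)$ on the axis. Write
\[
h=B_0\,\Psi\,e^{Y},
\]
where $B_0$ is the all-pass factor that carries the ORHP zeros of $h$, with its sign chosen
so that $\Psi>0$ on $(0,\infty)$. The function $\Psi$ is continuous on $K$ and zero-free in
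the ORHP. Its modulus is $1$ on $j\bar E$ and less than $1$ on the rest of $K$.

The real branch of $\log\Psi$ extends continuously to $j\bar E$. Choose an integer $M\geq1$
with $|\Im\log\Psi|<M\pi$ there. Then
\[
X:=\frac{1-\Psi^{1/M}}{1+\Psi^{1/M}}
\]
is real and continuous on $K$. Its real part $(1-|\Psi|^{2/M})/|1+\Psi^{1/M}|^2$ is
nonnegative, vanishes on $j\bar E$, and is $O(|t-\omega|)$ near each edge. By the Poisson
formula, $X$ has the form \eqref{her} with $S=(0,\infty)\setminus\bar E$. Put
\[
Z:=\hat Y,\qquad B:=B_0\Bigl(\frac{1-\hat X}{1+\hat X}\Bigr)^M .
\]
Then $B$ is a stable all-pass function, $Z$ has the form \eqref{Z}, and $Be^Z$ has the same
jets as $h$. On $j\bar E$, the functions $-2M\arctan\Im X$ and $-2M\arctan\Im\hat X$ are
continuous arguments of $\Psi$ and $B/B_0$. They agree at the edges, and so do $\Im Y$ and
$\Im Z$. Thus $Be^Z$ is admissible.

\medskip
\noindent{\bf Step 2: compactness.}
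\emph{Let $\rho_i\to\rho$, all regular, and let $v_i=B_ie^{Z_i}$ be admissible at $\rho_i$
with $\deg v_i\le m$. Then some $v$ with $\deg v\le m$ is admissible at $\rho$ and satisfies
$\ell(v)\le\liminf\ell(v_i)$.}

By regularity, the bands at the level $\rho_i$ converge to those at $\rho$. The contribution
of $n/d^\sim$ to $\ell(v_i)$ is bounded. That of $B_i$ is nonnegative, since its phase is
nonincreasing. A term $c/(s-jt)$ of $Z_i$ contributes
\[
c\sum_{(a,b)}\Bigl(\frac1{b-t}-\frac1{a-t}\Bigr)
=c\int_{\IR\setminus E}\frac{d\omega}{(\omega-t)^2},
\]
with the bands taken at the level $\rho_i$. The integral is bounded below by a positive
constant, and it tends to infinity as $t$ approaches an edge. Since $\ell(v_i)\le2\pi\nu$,
the residues are bounded, and a residue tends to zero if its pole approaches an edge.

Pass to a subsequence along which $\ell(v_i)$ tends to its lower limit, the zeros of $B_i$
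converge in $K$, and the poles and residues of $Z_i$ converge. Write $v_i=\hat v_iw_i$.
Here $w_i$ collects the all-pass factors whose zeros tend to $j\IR\cup\{\infty\}$ and the
exponentials of the terms whose residues tend to zero. With a suitable choice of sign,
$w_i\to1$ locally uniformly in the ORHP and at all but finitely many points of the axis.
Along a further subsequence, $\hat v_i$ tends to a function $v=Be^Z$ of degree at most $m$,
with the poles of $Z$ in $jE$. The convergence is uniform near the edges. Condition (A1)
passes to the limit, by uniform convergence on small circles around the ORHP zeros of
$\Delta$.

Let a band $(a_i,b_i)$ tend to $(a,b)$. Normalize the phase of the all-pass part of $w_i$ so
that it tends to zero at some point of $(a,b)$. By monotonicity, this phase is at least
$-o(1)$ at $a_i$ and at most $o(1)$ at $b_i$. The same bounds hold for the phase
$-c/(\omega-t)$ of each exponential factor of $w_i$. Indeed, it has the required signs if
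$t\in(a_i,b_i)$, and otherwise it tends to zero at both edges. With suitable branches,
therefore,
\[
\liminf\theta_i(a_i)\ge\theta(a),\qquad \limsup\theta_i(b_i)\le\theta(b).
\]
This gives $\ell(v)\le\lim\ell(v_i)$, and $I(v)\le I(v_i)\le\nu$ for large $i$.

\medskip
\noindent{\bf Step 3: variations.}
Let $v=Be^Z$ be admissible of degree $m$. Write $B=\pm\beta^\sim/\beta$ with $\beta$ monic
and Hurwitz, and let $z$ be the denominator of $Z$. The free coefficients of $\beta$, the
residues $c_i$ with $t_i\ge0$, and the positive $t_i$ are $m$ real parameters that range
over an open set. A dot denotes a first variation with respect to them.

Let $J$ be a set of positive edges, and let $y_\omega\in\IR$ for $\omega\in J$. The function
\begin{equation}\label{var}
\frac{\dot v}{v}+\sum_{\omega\in J}\frac{y_\omega s}{s^2+\omega^2}
=\frac{\dot\beta^\sim}{\beta^\sim}-\frac{\dot\beta}{\beta}+\dot Z
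+\sum_{\omega\in J}\frac{y_\omega s}{s^2+\omega^2}
=\frac{s\,Q(s^2)}{\beta\beta^\sim z^2\prod_{\omega\in J}(s^2+\omega^2)}
\end{equation}
is odd and strictly proper, so $Q$ is a real polynomial of degree less than $m+|J|$. By
uniqueness of partial fractions, the linear map from the variations and the $y_\omega$ to
$Q$ is injective. It is therefore bijective.

Consider the ORHP zeros of $\Delta$ and the points $j\omega$ for the positive edges
$\omega\notin J$. At these points the factor multiplying $Q(s^2)$ is finite and nonzero;
recall that $v$ does not vanish at the ORHP zeros of $\Delta$. The map $s\mapsto s^2$ is
injective on this set and locally invertible. Hermite interpolation for $Q$, with $N-|J|$
real conditions, now gives the following.

\emph{If $m+2|J|\ge N$, then \eqref{var} can be given arbitrary conjugate-symmetric jets and
arbitrary imaginary values at the positive edges outside $J$.}

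\medskip
\noindent{\bf Step 4: proof of (i).}
Sufficiency is Proposition~\ref{prop:suff}. Let $\rho>\rho_*$. Step~1 gives an admissible
function of some degree $m_0$. By Step~2 with $\rho_i=\rho$, the functional $\ell$ has a
minimizer $v$ among the admissible functions of degree at most $m_0$.

Suppose that $\deg v\ge N$. By Step~3 with $J=\emptyset$, the map from the parameters to the
jets of $\log v$ and the phases at the positive edges is a submersion. We can thus keep the
jets fixed while slightly lowering $\theta$ at every left edge and raising it at every right
edge; the negative edges follow by symmetry. This preserves (A1), does not increase $I$, and
decreases $\ell$, which is a contradiction. Hence $\deg v\le N-1$.

If $\rho=\rho_*$, apply this result at regular levels $\rho_i\downarrow\rho$ and use Step~2.

\medskip
\noindent{\bf Step 5: proof of (ii).}
Let $v$ be admissible with $\deg v+\lambda(v)\ge N$. We construct admissible functions at
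all levels $\rho'$ near $\rho$. Proposition~\ref{prop:suff} then gives $\rho_*<\rho$, which
proves \eqref{cert} when $\rho_*=\rho$.

Let $J$ be the set of positive loose edges, so that $2|J|=\lambda(v)$. Each edge moves
smoothly with $\rho'$. For $\omega\in J$, fix a small constant $\zeta$, positive if $\omega$
is a right edge and negative if it is a left edge. Introduce a real parameter $x$ near zero,
put
\[
X(s)=\frac{\zeta x\,s}{s^2+\omega^2-x},
\]
and multiply $v$ by $e^X$ if $\zeta x\ge0$, or by $(2+X)/(2-X)$ if $\zeta x<0$.

If $\zeta x>0$, the poles of $X$ lie in $jE$ and have positive residues. If $\zeta x<0$,
they lie outside $j\bar E$, and the factor is a stable all-pass function with phase
$2\arctan(\Im X/2)$ on the bands. In both cases the product has the form $Be^Z$. The factor
changes $\theta(\pm\omega)$ by at most $|\zeta|\omega$, and it changes $\theta$ at the other
edges by $O(x)$. For small $|\zeta|$ and small changes of the parameters and the level,
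$\theta$ therefore does not reach a multiple of $2\pi$ at any loose edge. Away from
$\pm j\omega$, the logarithm of the factor is $C^1$ in $x$, with derivative
$\zeta s/(s^2+\omega^2)$ at $x=0$.

It remains to retain (A1) and the values of $\theta$ at the tight edges. By \eqref{phi},
(A1) says that $\Log(v/\varphi)$ has zero remainder modulo the monic factor $\Delta_+$ of
$\Delta$ that carries its ORHP zeros. This remainder is given by a contour integral around
those zeros. It is thus $C^1$ in $\rho'$ and in the parameters, even if multiple zeros
split. We obtain $N-|J|$ real equations, whose derivative with respect to the parameters is
onto by Step~3. The implicit function theorem gives a solution for every $\rho'$ near
$\rho$, with $I$ unchanged.

Finally, suppose that an admissible function has $Z=0$, say $v=\epsilon\beta^\sim/\beta$
with $\epsilon=\pm1$. The polynomial $P=\beta D$ has degree $N+\deg v$, and
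$P^\sim=\epsilon\beta(dv-\rho n^\sim)$. By (A1), $\Delta_+$ divides both $P$ and $P^\sim$,
so $\Delta_+\Delta_+^\sim$ divides $P$. In addition, $P$ vanishes at the $2k-\lambda(v)$
tight edges. Hence $N+\deg v\ge2N-\lambda(v)$, which contradicts \eqref{cert}.

\medskip
\noindent{\bf Step 6: proof of (iii).}
Let $v$ be admissible, with $f$ and $\chi$ as in Proposition~\ref{prop:suff}. Then
$\rho_*\le\rho$. We assume $\rho_*<\rho$ and prove that $\deg v+\lambda(v)\ge N$.

Choose $f_1\in\RH$ with $\|f_1\|<1$ such that $\chi_1=d+\rho nf_1$ has no zero with
$\Re s\ge0$. Let $\Sigma\subset j\IR$ consist of the poles of $Z$ and the loose edges. By
Lemma~\ref{lem:count}, the function
\begin{equation}\label{ratio}
\chi/\chi_1=1+\rho n(f-f_1)/\chi_1
\end{equation}
is holomorphic and zero-free on $K\setminus\Sigma$. Let $H$ be its logarithm with
$H(\infty)=0$, and define
\[
\Gamma:=\frac1{\rho nv\chi}=\frac{1/u-1}{\Delta},\qquad G:=H\Gamma .
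\]
The function $H$ is real on $(0,\infty)$. Since the ORHP zeros of $n$ are real,
\eqref{ratio} shows that $H/n$ is holomorphic in the ORHP. So $G$ has at most $\deg B$ poles
there. Also $G\sim Cs^{-2N}$ at infinity with $C\ne0$, because
$|f(\infty)|=1>|f_1(\infty)|$. We now follow the argument of $G$ along the axis.

\emph{Outside $\bar E$.} Put $\Phi(w)=\Log(1+\rho gw)$ for $|w|\le1$. Each component of
$\IR\setminus\bar E$ is unbounded or contains $0$. The identity $H=\Phi(f)-\Phi(f_1)$ holds
at $\infty$, and it holds at $0$ if $0\notin\bar E$, because both sides are then real. By
continuity it holds on every component.

Where $g\neq0$, the map $\Phi$ sends the unit disk conformally onto a convex set, since
$\Re(1+w\Phi''/\Phi')=\Re\bigl(1/(1+\rho gw)\bigr)>0$. The outward normal at $\Phi(f)$ is
$f\Phi'(f)=\rho nf/\chi$. Using $f=v\bar D/D=v\chi/\bar\chi$, we obtain
\[
|\chi|^2\,\Re G=\Re\frac{\Phi(f)-\Phi(f_1)}{f\Phi'(f)}>0 .
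\]
At a zero of $g$ the quotient has the limit $1-f_1/f$, so $G$ is finite and $\Re G>0$ there
too. Put $\alpha:=\Arg G\in(-\pi/2,\pi/2)$.

\emph{On $j\bar E\setminus\Sigma$.} The point $\chi$ lies on the circle with center $d$ and
radius $\rho|n|$. The point $\chi_1$ lies strictly inside this circle, and $0$ lies inside
or on it. Hence $\chi/\chi_1\notin(0,1]$, and so $H\notin(-\infty,0]$. Moreover
$\Gamma\ne0$ and $\Re\Gamma\ge0$, because $|u|>1$ and $\Delta<0$ over $E$. Thus
\[
\alpha:=\Arg H+\Arg\Gamma\in(-3\pi/2,3\pi/2)
\]
is a continuous argument of $G$. At a tight edge, the two one-sided limits of $\alpha$ are
congruent modulo $2\pi$ and differ by less than $2\pi$. So $\alpha$ is continuous on
$j\IR\setminus\Sigma$. It tends to $0$ at $\pm j\infty$, since $C$ is real.

\emph{At $\Sigma$.} Indent the upward path into the ORHP. At each indentation, the increment
of $\alpha$ exceeds the true increment of $\arg G$ by a multiple of $2\pi$. We claim that
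this excess is at most $2\pi$.

Near a pole $jt_i$ of $Z$, \eqref{nearpole} shows that $\Gamma$ stays in a compact subset of
the ORHP. Hence $H=-c_i/(s-jt_i)+O(1)$. The continuous argument of $H$ changes by
$-\pi+o(1)$, while $\Arg H$ changes by $\pi+o(1)$. The excess is $2\pi$.

At a loose edge $\omega$, the function $\Gamma$ has a simple pole and
$H=\log(s-j\omega)+O(1)$. So $\arg G$ changes by $-\pi+o(1)$, while $\alpha$ changes by less
than $2\pi$. The excess is below $3\pi+o(1)$ and is therefore at most $2\pi$.

On the large semicircle, $\arg G$ increases by $2\pi N+o(1)$. The total increment along the
clockwise contour is thus at least $2\pi(N-\deg Z-\lambda(v))$. By the argument principle it
equals $2\pi$ times the number of poles minus the number of zeros of $G$, which is at most
$2\pi\deg B$. Hence $\deg v+\lambda(v)\ge N$.\qed

\subsection{Proof of Theorem~\ref{thm:second}}\label{app:second}

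Here $n=rs-1$, $d=s^2+ps+q$, and
\[
\Delta=s^4+(2q-p^2+r^2\rho^2)s^2+q^2-\rho^2 .
\]
In particular, $\Delta(jt)=t^2(t^2-\mu)$ when $\rho=|q|$.

(i) The constant $\delta=-q$ gives $\chi=s(s+p+rq)$. Apply Lemma~\ref{lem:relax} and
\eqref{lb}, noting that $\nu=1$.

(ii) Take $\rho=\varrho_p\le q$. Then $\Delta(jt)$ is a monic quadratic in $t^2$ that is
nonnegative for real $t$ and vanishes at the peak frequency $\omega_p$. If $\mu>0$, the
formula above shows that $\varrho_p<q$, so $\omega_p\ne0$ and the root is double. If
$\mu=0$, then $\varrho_p=q$ and $\Delta=s^4$. In both cases $\Delta=(s^2+\omega_p^2)^2$.

In \eqref{lft}, take the constant $v=\epsilon=\pm1$ with $\epsilon r\le0$. Then
$D=s^2+(|p|+\rho|r|)s+q+\epsilon\rho$. The function $f=\epsilon D^\sim/D$ is stable and
all-pass, after cancelling $s$ if $q+\epsilon\rho=0$. Since $\chi=\Delta/D$ has no ORHP
zero, Lemma~\ref{lem:relax} and \eqref{lb} give $\rho_*=\varrho_p$.

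(iii) For every $\delta\in\RH$ we have $\chi(1/r)=\kappa/r^2<0$, while $\chi(s)\to+\infty$
along the positive axis. So $\chi$ has a positive zero.

(iv) The remaining cases have either $q<0$ and $p+rq<0$, or $q>0$, $p<0$, and $\mu<0$. We
first show that
\begin{equation}\label{signs}
\kappa>0,\qquad \mu<0,\qquad p<r|q| .
\end{equation}
If $r>0$, then $\kappa>0$ because (iii) is excluded. If $r\le0$, then $\kappa\ge1$ in both
cases. For $q>0$, the inequality $\mu<0$ gives $|p|>|r|q$, and hence $p<rq$. For $q<0$, only
$\mu<0$ needs proof. If $\mu\ge0$, the identity $\kappa\,(1-pr+qr^2)=1+r^2\mu$ shows that
both factors on the left are positive. Their sum gives $1+qr^2>0$, and then
$\mu=q(qr^2+2)-p^2<0$, a contradiction.

Since $\mu<0$, we have $\varrho_p=|q|$. For $\rho>|q|$ we have
$\Delta=(s^2+\omega^2)(s^2-\sigma^2)$ with $\omega$ and $\sigma$ as in \eqref{os}. Every such
level is regular, with the single band $E=(-\omega,\omega)$. At $\rho=|q|$, the continuous
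extensions are $\omega=0$ and $\sigma=\sqrt{-\mu}>0$.

Because $\Delta(\sigma)=0$, there is a real number $V$ such that
\begin{equation}\label{V}
\bigl(\rho(1+r\sigma),\ d(-\sigma)\bigr)=V\,\bigl(d(\sigma),\ \rho(1-r\sigma)\bigr).
\end{equation}
Both vectors are nonzero by coprimeness. So $V$ is nonzero and continuous in
$\rho\in[|q|,\infty)$. Put $A=\sigma^2+q+\rho>0$ and $C=(r\rho-p)\sigma$. Adding the
components of \eqref{V} gives $A+C=V(A-C)$. It follows that $A\ne C$ and
$V=(A+C)/(A-C)$, which is the fraction in \eqref{main}.

Let $L$ be the bracket in \eqref{main}. The number $\omega^2-q-jp\omega$ has positive real
part if $q<0$, and positive imaginary part if $q>0$. Hence $L$ is continuous, bounded, and
positive for $\rho>|q|$.

\emph{Existence of a root.} Let $\rho\to\infty$. Then
$L\to\pi-\frac\pi2\operatorname{sgn}r>0$. If $r\ne0$, then $\omega\sim|r|\rho$ and
$\sigma\to1/|r|$, and \eqref{V} gives
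\[
V\sim2r^2\rho/\kappa\quad(r>0),\qquad V\sim\kappa/(2r^2\rho)\quad(r<0).
\]
If $r=0$, then $\omega\sim\sigma\sim\sqrt\rho$ and $V\to1$. In every case $V>0$ for large
$\rho$, and therefore for all $\rho\ge|q|$. These estimates also show that
\[
F(\rho):=\omega L-\sigma\log V
\]
is positive for large $\rho$. At $\rho=|q|$ we have $C>0$ by \eqref{signs}, so $V>0$ forces
$V>1$. As $\omega\to0$ there, $F$ is negative near $|q|$. Thus $F$ has a root in
$(|q|,\infty)$.

\emph{Every root equals $\rho_*$.} Let $F(\rho)=0$, and put $T=\omega L=\sigma\log V>0$ and
$v=-e^{T/s}$. Then $v(\sigma)=-V$, which is (A1) by \eqref{V}. For $0<t\le\omega$, the phase
of $u=\rho(1-rs)e^{T/s}/d^\sim$ is
\[
\theta(t)=\bigl[\pi+\Arg(t^2-q-jpt)-\arctan(rt)\bigr]-T/t .
\]
As $t\downarrow0$, the bracket tends to $\pi$ if $q<0$ and to $2\pi$ if $q>0$. In both cases
the limit is $\nu\pi$, so symmetry gives $\theta(-t)=2\nu\pi-\theta(t)$. Since
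$\theta(\omega)=L-T/\omega=0$, both edges are tight and $I(v)=\nu$.

Thus $v$ is admissible with $\deg v+\lambda(v)=1=N-1$, and Theorem~\ref{thm:general}(iii)
gives $\rho=\rho_*$. In particular, the root is unique. The claims about
$\delta_*=-\rho_*f$ follow from Proposition~\ref{prop:suff}.\qed

\end{document}
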